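# RA-PbE: Minimax Regret for Risk-Aware Preference-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-aware preference-based reinforcement learning optimizes a quantile risk measure of a trajectory reward that is observed only through comparisons. We study this problem with $S$ states, $A$ actions, horizon $H$ and a $d$-dimensional non-Markovian reward. We introduce an elimination algorithm, RA-PbE, and prove lower bounds for all algorithms. For every static risk-averse objective with bounded quantile weight $g$, and a regular link such as the logistic one, the minimax regret over $K$ episodes is

$$\tilde\Theta\Big(\|g\|_2\big(\sqrt{SA\min\{S,H\}}+\sqrt{d\min\{d,H\}}\big)\sqrt K\Big).$$

This holds under mild size conditions, once $K$ exceeds a polynomial threshold. For nested CVaR at level $\alpha\le1/2$ and large $K$, the rate is $\alpha^{-(H-1)/2}\sqrt{(SA+d)K}$, up to logarithms and powers of $H$. Our upper bounds improve both the transition term and the reward term of earlier results, and we also treat weights that are not risk-averse.

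## 1 INTRODUCTION

In preference-based reinforcement learning (PbRL), an agent generates two trajectories and is told which one an evaluator prefers. This protocol underlies learning from human feedback. When rare bad outcomes are costly, the agent should control the lower tail of the reward, although it never observes a reward value.

Zhao et al. [1] formalized this problem for static and nested quantile objectives with an $L$-Lipschitz weighting function. Their algorithm, RA-PbRL, has static regret $\tilde O(L(S^2AH^{3/2}+d)\sqrt K)$. They also state a nested bound in terms of minimum visitation probabilities. For Conditional Value at Risk (CVaR), where $L=1/\alpha$, the strongest other preference-based bounds we know are those of Ni and Lai [2] and Chen et al. [3]. Three obstacles separate these results from the optimal rates.

**The Lipschitz constant overstates the cost of risk.** An estimation error cannot receive weight $L$ at every quantile. We show that transition errors and reward errors are governed by two smaller constants.

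**Adaptive comparisons inflate confidence sets.** If past labels determine the next comparison, the usual confidence radius is $\sqrt d$. There are at most $(SA)^H$ trajectories, which suggests a radius of about $\sqrt H$. To obtain it, we explore without reading the current labels and remove the bias caused by the link function.

**Value functions depend on the history and on the reward distribution.** Estimating every transition row costs a factor $\sqrt S$. To avoid it, we must control an infinite family of value functions at once.

Our contributions are as follows.

1. We give one algorithm for both objectives and prove the upper bounds in Theorems 4.1 and 4.2. For every $K$, the static bound removes all polynomial dependence on $H$ from the bound of [1] and replaces $S^2A$ by its square root.
2. We prove lower bounds for all algorithms (Theorems 4.3 and 4.4). For static risk-averse objectives, they match the upper bounds in every parameter, up to logarithms.
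3. We show that the nested upper bound displayed in [1] cannot hold in general, and we give a valid visitation-dependent replacement (Remark 4.6).

## 2 Related Work

### 2.1 Preference-based Feedback Reinforcement Learning

Risk-neutral regret bounds for trajectory preferences appear in [4, 5]. Their reward terms are at least linear in $d$. For additive tabular rewards with numerical trajectory feedback, Zhang et al. [6] obtain the optimal leading term through tighter confidence regions. We borrow their idea of exploiting the finite number of trajectories within policy elimination. Label-independent designs for generalized linear bandits are used in [7]. Our bias correction is the classical one-step estimator.

### 2.2 Risk-aware Reinforcement Learning

Static quantile objectives were studied by Bastani et al. [8]. For static CVaR with known additive rewards, Wang et al. [9] prove the rate $\sqrt{SAK/\alpha}$ under a density condition, which Chen [10] removes. Their bounds on the variance of the shortfall are the precursors of our Lemma B.4. That lemma also uses the variational form of spectral risk [11] and the total-variance argument of [12].

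For nested CVaR, Du et al. [13] introduced the change of measure and the chain instance that we adapt. They prove a lower bound of order $\sqrt{AK/\alpha^{H-1}}$. Other nested measures with numerical rewards are treated in [14, 15].

The table lists the leading coefficients of $\sqrt K$ for CVaR with preferences. It omits logarithms and link constants, and the nested rows also omit powers of $H$.

| Objective | Work | Transition term | Reward term |
|---|---|---|---|
| Static | [1] | $S^2AH^{3/2}/\alpha$ | $d/\alpha$ |
| Static | [2] | $HS\sqrt A/\alpha$ | $d/\sqrt\alpha$ |
| Static | This paper | $\sqrt{SA(S\wedge H)/\alpha}$ | $\sqrt{d(d\wedge H)/\alpha}$ |
| Nested | [3] | $\alpha^{-(H+1)/2}\sqrt{D_P}$ | $\alpha^{-(H+1)/2}\sqrt{D_R}$ |
| Nested | This paper | $\alpha^{-(H-1)/2}\sqrt{SA}$ | $\alpha^{-(H-1)/2}\sqrt d$ |

Here $D_P$ and $D_R$ measure the complexity of general transition and reward classes. We use the model of [1], whereas [2, 3] use additive rewards, a fixed reference trajectory and step-dependent kernels. Adding the step to the state covers such kernels, and our static transition coefficient becomes $H\sqrt{SA/\alpha}$.

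## 3 Problem Set-up and Preliminary Analysis

### 3.1 PbRL MDP

Let $S,A,H\ge2$. The initial state $s_1$ is fixed, and the stationary kernel $P^\star$ is unknown. A history is $\xi_h=(s_1,a_1,\dots,s_h)$, and a trajectory is a history with $h=H$. Policies are deterministic and history-dependent.

**Reward model.** A known map $\phi$ sends trajectories to $\mathbb R^d$. The true reward $r^\star=r_{w^\star}$ belongs to

$$\mathcal R=\{r_w=\langle\phi,w\rangle:\ 0\le r_w\le1\}.$$

We may assume that $\|\phi\|_2\le1$ and that $\|w\|_2\le\sqrt d$ on $\mathcal R$. To arrange this, delete redundant coordinates and apply John's theorem to the body $\{w:\|r_w\|_\infty\le1\}$. Unlike [1], we need no lower bound on nonzero feature coordinates.

**Feedback.** In episode $k$ the learner chooses $\pi_{1,k},\pi_{2,k}$. It observes independent trajectories $\xi,\zeta$ from them and a label $o\sim\mathrm{Ber}(\sigma(r^\star(\xi)-r^\star(\zeta)))$.

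**Assumption 3.1.** The link $\sigma:[-1,1]\to[0,1]$ is known. Its derivative is at least $\kappa>0$ and is $\mu$-Lipschitz, where $\mu\ge1$.

The logistic link satisfies this assumption. The reward analysis of [1] also relies on a lower bound on the slope.

### 3.2 Risk Measure

Let $G:[0,1]\to[0,1]$ be nondecreasing and $L$-Lipschitz, with $G(0)=0$, $G(1)=1$ and $g=G'$. If $X$ has distribution function $F_X$ and quantile function $F_X^\dagger$, put $\Phi(X)=\int_0^1F_X^\dagger\,dG$. For bounded variables,

$$\Phi(X+c)=\Phi(X)+c,\qquad \Phi(X)-\Phi(Y)=\int_{\mathbb R}\big[G(F_Y(x))-G(F_X(x))\big]dx.\tag{1}$$

Concave $G$ gives the risk-averse objectives. CVaR corresponds to $G(u)=\min\{u/\alpha,1\}$. We write $\Phi_p(f)$ for the risk of a function $f$ under a law $p$.

**Nested measure.** In a model $M=(P,r)$, set $V_M^\pi(\xi_H)=r(\xi_H)$ and $V_M^\pi(\xi_h)=\Phi_{P_{s_ha}}(V_M^\pi(\xi_h,a,\cdot))$, where $a=\pi(\xi_h)$. The value is $V_M^\pi=V_M^\pi(s_1)$.

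**Static measure.** The value is $V_M^\pi=\Phi_{P^\pi}(r)$, where $P^\pi$ is the law of the trajectory.

Our bounds involve the constants

$$\Gamma=2\operatorname*{ess\,sup}_u g(u)\sqrt{u(1-u)},\qquad \Lambda=\int_0^1g^2,\qquad \Lambda_\circ=\max_{0<u\le1}\frac{G(u)^2}u,$$

$$\Lambda_k=\sup\sum_i\frac{(G(u_i)-G(u_{i-1}))^2}{u_i-u_{i-1}}.$$

The last supremum is over partitions of $[0,1]$ into at most $k$ intervals.

**Lemma 3.2.** For $k\ge2$ we have $1\le\Lambda_\circ\le\Lambda_k\le\Lambda\le L$. Also $2/\pi\le\Gamma\le L$ and $\Lambda\le2+\Gamma^2\log L$. If $G$ is concave, then $\Gamma^2\le4\Lambda_\circ$.

*Proof.* The first chain follows from Cauchy–Schwarz, $g\le L$ and $\int g=1$. The bound $\Gamma\le L$ is immediate, and integrating $g\le\Gamma/(2\sqrt{u(1-u)})$ gives $\Gamma\ge2/\pi$. To bound $\Lambda$, use $g\le L$ within distance $1/(1+L^2)$ of the endpoints and the preceding bound on $g$ elsewhere. Finally, concavity gives $g(u)\le G(u)/u$. ∎

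For CVaR with $\alpha\le1/2$, we have $\Lambda_\circ=\Lambda=1/\alpha$ and $\Gamma=2\sqrt{(1-\alpha)/\alpha}$.

### 3.3 Objective

Fix an optimal policy $\pi_M$ for each model $M$. In the nested case, choose it by backward induction, and let $V_M$ and $Q_M$ be the optimal value functions. Put $M^\star=(P^\star,r^\star)$ and $\pi^\star=\pi_{M^\star}$. Both executed policies are charged:

$$\mathrm{Reg}(K)=\sum_{k=1}^K\sum_{i=1}^2\big(V_{M^\star}^{\pi^\star}-V_{M^\star}^{\pi_{i,k}}\big).$$

For $\delta\in(0,1)$, let $\iota=\log(2SAHdKL\mu/\delta)$. We write $a\lesssim b$ for $a\le Cb$ and $a\preceq b$ for $a\le C\iota^Cb$, with $C$ universal. The symbol $O^*(b)$ denotes a quantity whose absolute value is $\preceq(SAHdL\mu/\kappa)^Cb$. Finally, put

$$C_P=\sqrt{SA(S\wedge H)},\qquad C_r=\kappa^{-1}\sqrt{d(d\wedge H)}.$$

## 4 Risk Aware Preference based Elimination Algorithm

### 4.1 Algorithm

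Let $N(s,a)$ be one plus the number of visits to $(s,a)$ so far. Let $\hat P$ be the empirical kernel, arbitrary on unvisited pairs. Write $D^2(p,q)=\sum(\sqrt p-\sqrt q)^2$ for the squared Hellinger distance. For a large universal $C$, the set $\mathcal P$ consists of the kernels that have satisfied

$$D^2(\hat P_{sa},P_{sa})\le CS\iota/N(s,a)\quad\text{for all }(s,a)\tag{T1}$$

after every episode so far. Define

$$\psi(\xi)=\sum_{h<H}\frac1{N(s_h,a_h)},\qquad x(\xi,\zeta)=\phi(\xi)-\phi(\zeta),\qquad \|f\|_p^2=H\operatorname{Var}_p(f)+\mathbb E_pf^2.$$

A *batch with score $z$* consists of $n$ episodes. In each one, the learner maximizes $\mathbb E_P^{\pi_1,\pi_2}z(\xi,\zeta)$ over $P\in\mathcal P$ and active policies $\pi_1,\pi_2$, and plays the maximizing pair. Scores use the current counts and matrices. We write $x_t$ for the feature difference observed in episode $t$.

> **Algorithm 1: RA-PbE**
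>
> Set $\lambda_1=d/\kappa^2$, $B=d\lambda_1+S^2A$, $\lambda_2=\mu^2B^2$ and $\gamma=C'\iota^{C'}$, with $C'$ a large universal constant. Let $\mathcal M_0$ contain all models with $r\in\mathcal R$. For phases $j=0,1,\dots$, until $K$ episodes have been played:
>
> 1. Set $n=2^j$ and $\Sigma_1=\Sigma_2=I/d$. Form the active policy set $\Pi_j$ from $\mathcal M_j$.
> 2. **Batch 0.** Use the score $\min\{1,S\psi(\xi)\}$.
> 3. **Batch 1.** Use the score $\min\{1,\lambda_1\|x\|^2_{\Sigma_1^{-1}}\}$, adding $x_tx_t^\top$ to $\Sigma_1$ after each episode. Then choose $r_{\tilde w}\in\mathcal R$ minimizing $\sum_t(o_t-\sigma(\langle w,x_t\rangle))^2$ on this batch.
> 4. **Batch 2.** Use the score $\min\{1,\lambda_2\|x\|^2_{\Sigma_2^{-1}}\}$. *Keep* episode $t$ if $\lambda_1\|x_t\|^2_{\Sigma_1^{-1}}\le1/(\mu^2B)$, and only then add $x_tx_t^\top$ to $\Sigma_2$. At the end, set
> $$y_t=\langle\tilde w,x_t\rangle+\frac{o_t-\sigma(\langle\tilde w,x_t\rangle)}{\sigma'(\langle\tilde w,x_t\rangle)},\qquad \hat w=\Sigma_2^{-1}\sum_{t\text{ kept}}x_ty_t.$$
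> 5. Let $\mathcal M_{j+1}$ contain the models $M=(P,r_w)\in\mathcal M_j$ with $P\in\mathcal P$ that satisfy:
>    - **(T2)** $|(\hat P_{sa}-P_{sa})f|\le\gamma\big(\|f\|_{P_{sa}}/\sqrt{N(s,a)}+HL/N(s,a)\big)$ for every $(s,a)$ and every test $f$ of $M$ at $(s,a)$;
>    - **(R1)** $\|w-\tilde w\|_{\Sigma_1}\le\gamma\sqrt{\lambda_1}$;
>    - **(R2)** $|\langle w-\hat w,x\rangle|\le\gamma\kappa^{-1}\sqrt{d\wedge H}\,\|x\|_{\Sigma_2^{-1}}$ for every $x=x(\xi,\zeta)$.
>
> If a confidence set becomes empty, play arbitrarily.

**Overview.** Batch 0 explores transitions, and batch 1 produces a pilot reward estimate. Batch 2 linearizes the link around the pilot, using only comparisons on which the pilot is accurate. No batch uses its own labels to choose policies.

**Nested versus static objective.** The two versions differ only in their active policies and tests. A test at $(s,a)$ is a function of the next state, indexed by a history $\xi_h$ that ends in $s$, with $h<H$.

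- *Nested.* Put $\mathcal A_j(\xi_h)=\{\pi_M(\xi_h):M\in\mathcal M_j\}$. The set $\Pi_j$ contains all policies that always act within these sets. The tests are the indicators of $\{s':V_M(\xi_h,a,s')\le y\}$, $y\in\mathbb R$, and of their complements.
- *Static.* Put $\Pi_j=\{\pi_M:M\in\mathcal M_j\}$. Let $\mathcal L$ be the class of nonincreasing $L$-Lipschitz maps $[0,1]\to[1,4L]$. The tests are $U_{M,\ell}(\xi_h,a,\cdot)$ for $\ell\in\mathcal L$, where $U_{M,\ell}(\xi_h)=\min_\pi\mathbb E_P^\pi[\ell(r)\mid\xi_h]$.

### 4.2 Analysis

**Theorem 4.1 (Nested regret upper bound).** With probability at least $1-\delta$, RA-PbE satisfies both

$$\text{(a)}\quad\mathrm{Reg}(K)\preceq H\Lambda_S^{(H-2)/2}\big(H\Gamma S\sqrt A+\sqrt{\Lambda_S}\,d/\kappa\big)\sqrt K,$$

$$\text{(b)}\quad\mathrm{Reg}(K)\preceq H\Big[\Gamma\Big(\sum_{h=0}^{H-2}\Lambda_S^h\Big)^{1/2}C_P+\Lambda_S^{(H-1)/2}C_r\Big]\sqrt K+L^{2H}O^*(K^{1/4}).$$

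**Theorem 4.2 (Static regret upper bound).** With probability at least $1-\delta$, RA-PbE satisfies both

$$\text{(a)}\quad\mathrm{Reg}(K)\preceq\big(\Gamma S\sqrt A+\sqrt\Lambda\,d/\kappa\big)\sqrt K,$$

$$\text{(b)}\quad\mathrm{Reg}(K)\preceq\big(\Gamma S\sqrt A+\sqrt\Lambda\,C_r\big)\sqrt K+O^*(K^{1/4}).$$

If $G$ is concave, then $S\sqrt A$ can be replaced by $C_P$ in (b).

The proofs are in Appendix B. The bounds (a) use neither batch 2 nor (R2). If these are omitted, (a) holds for any $\mu$-Lipschitz link whose slopes are at least $\kappa$.

For the lower bounds, assume that

$$S\ge256,\quad d\ge2,\quad H\ge4\log_2(2SdL),\quad \tfrac14\le\sigma\le\tfrac34,\quad\kappa\le\sigma'\le2\kappa.\tag{2}$$

The logistic link qualifies with $\kappa=1/6$. Let $\mathfrak R(K)$ be the minimax expected regret, maximized over $d$-dimensional feature maps.

**Theorem 4.3 (Nested regret lower bound).** Under (2), for all sufficiently large $K$,

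$$\mathfrak R(K)\gtrsim\big(\Gamma\Lambda_\circ^{(H-2)/2}C_P+\Lambda_{\lfloor S/2\rfloor}^{(H-1)/2}C_r\big)\sqrt K.$$

**Theorem 4.4 (Static regret lower bound).** Under (2), for all sufficiently large $K$,

$$\mathfrak R(K)\gtrsim\big(\Gamma C_P+\sqrt{\Lambda_S}\,C_r\big)\sqrt K.$$

If $G$ is concave, the threshold on $K$ is polynomial in $S,A,H,d,L,1/\kappa$.

Both theorems are proved in Appendix C. Taking $\delta=1/K$ and applying Lemma 3.2 gives the following.

**Corollary 4.5 (Minimax rates).** Assume (2). For the static objective with concave $G$, and $K$ above a polynomial threshold,

$$\mathfrak R(K)=\tilde\Theta\big(\|g\|_2(C_P+C_r)\sqrt K\big).$$

For nested CVaR with $\alpha\le1/2$ and large $K$, the minimax regret is $\alpha^{-(H-1)/2}(C_P+C_r)\sqrt K$, up to a factor $H$ and logarithms.

The nested statement requires $K$ exponential in $H$. Its logarithms therefore hide powers of $H$, and we do not claim to determine these powers.

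**Remark 4.6 (Comparison with the nested bound of [1]).** Theorem 4.1 of [1] displays a bound that is polynomial in $H$ and in the inverse visitation probabilities of states and features. Appendix C.1 gives instances where these probabilities are constant, yet every algorithm has regret $\Omega(2^{H/2}\sqrt K)$. That bound therefore cannot hold as displayed.

A valid version uses $\omega$, the least positive probability with which a history-dependent policy visits a state–action pair at a given step. The leading term of our Theorem 4.1(b) can be replaced by

$$H\big(\sqrt H\,\Gamma C_P+\sqrt{\Lambda_S}\,C_r\big)\sqrt{K/\omega};$$

see Appendix B.2. Its transition part improves on $LH^{3/2}SA\sqrt{K/\omega}$, which is the transition term of [1] under this reading of $\omega$.

## 5 Conclusion

We determined the minimax regret of static risk-averse PbRL up to logarithms. The price of risk aversion is the $L^2$ norm of the quantile weight. For nested CVaR, we determined the dependence on $\alpha$, $S$, $A$, $d$ and $K$.

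Four limitations remain. (1) The results are statistical: RA-PbE optimizes over large sets of models and policies, and we report no experiments. (2) The sharp bounds need a smooth link and large $K$. (3) For static nonconcave $G$, our bounds match when $H\ge S$ and $\Lambda_S\gtrsim\Lambda$, and may differ otherwise. (4) For nested objectives other than CVaR, the bases of the exponentials in the upper and lower bounds can differ.

## A Notation

We write $pf=\mathbb E_pf$ and $N_h=N(s_h,a_h)$. Conditioning on a history means continuing the process from it, so it is defined even for histories of probability zero. The *gap* of $\pi$ is $V_{M^\star}^{\pi^\star}-V_{M^\star}^\pi$.

Each concentration inequality is applied with a failure probability that permits a union bound over phases, state–action pairs and sample sizes. This changes $\iota$ by a constant factor only. Auxiliary lemmas are collected in Appendix D.

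## B REGRET UPPER BOUND FOR ALGORITHM 1

### B.1 Estimation Error

**Lemma B.1 (Coverage).** With probability at least $1-\delta/2$, we always have $P^\star\in\mathcal P$, and the following holds. If $z$ is the final score of batch $i$ in phase $j$, then

$$\mathbb E_P^{\pi_1,\pi_2}z\preceq B_i/n,\qquad (B_0,B_1,B_2)=(S^2A,\ B,\ d\lambda_2),$$

for all $\pi_1,\pi_2\in\Pi_j$ and all $P$ that remain in $\mathcal P$.

*Proof.* For $m$ samples from $p$, the method of types gives $\Pr(\mathrm{KL}(\hat p\|p)>y)\le(m+1)^Se^{-my}$. Since $D^2\le\mathrm{KL}$, the true kernel satisfies (T1).

Let $\xi^t,\zeta^t$ be the trajectories of episode $t$, and let $N^t,\psi_t,z_t$ refer to the start of that episode. The inequality $\min\{1,y\}\le2\log(1+y)$ gives

$$\sum_t\min\{1,S\psi_t(\xi^t)\}\le2S\sum_{s,a}\sum_t\log\frac{N^{t+1}(s,a)}{N^t(s,a)}\preceq S^2A.\tag{3}$$

The same holds for $\zeta^t$. Let $P_t$ be the maximizing kernel, and let $D_t$ be the Hellinger distance between the laws of the played pair under $P_t$ and $P^\star$. By (3) and Lemmas D.4 and D.5(a), $\sum_tD_t^2\preceq S^2A$.

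Scores decrease during a batch, and $\mathcal P$ shrinks. The selection rule and Lemmas D.1 and D.5(a) therefore give

$$n\,\mathbb E_P^{\pi_1,\pi_2}z\le\sum_t\mathbb E_{P_t}^{\pi_{1,t},\pi_{2,t}}z_t\le2\sum_t\big(\mathbb E_{P^\star}^{\pi_{1,t},\pi_{2,t}}z_t+D_t^2\big)\preceq\sum_tz_t(\xi^t,\zeta^t)+S^2A.$$

For batch 0, apply (3). For batch 1, telescoping $\log\det\Sigma_1$ bounds the last sum by $2\lambda_1d\log(1+4n)$. The kept episodes of batch 2 satisfy the same bound with $\lambda_2$.

It remains to count discarded episodes. Let $\bar z$ be the final score of batch 1. Its coverage bound and Lemma D.5(a) give

$$\sum_{t\in\text{batch 2}}\bar z(\xi^t,\zeta^t)\preceq B.\tag{4}$$

A discarded episode has $\bar z\ge1/(\mu^2B)$, so there are $\preceq\lambda_2$ of them. ∎

**Lemma B.2 (The true model survives).** With probability at least $1-\delta$, Lemma B.1 holds and $M^\star\in\mathcal M_j$ for all $j$.

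*Proof.* We verify each condition with implicit constants that do not depend on $\gamma$.

*Condition (R1).* The functions $x\mapsto\sigma(\langle w,x\rangle)$ have log covering number $O(d\iota)$ at scale $1/n$. Lemma D.5(b) gives $\kappa^2\sum_t\langle\tilde w-w^\star,x_t\rangle^2\preceq d$ on batch 1. The regularizer contributes $\|\tilde w-w^\star\|_2^2/d\le4$.

*Condition (R2).* Put $e_t=\langle\tilde w-w^\star,x_t\rangle$. By Taylor's theorem,

$$y_t=\langle w^\star,x_t\rangle+\eta_t+\beta_t,\qquad \eta_t=\frac{o_t-\sigma(\langle w^\star,x_t\rangle)}{\sigma'(\langle\tilde w,x_t\rangle)},\qquad|\beta_t|\le\frac{\mu e_t^2}{2\kappa}.$$

On kept episodes, the bound just proved gives $e_t^2\preceq\bar z(\xi^t,\zeta^t)\le1/(\mu^2B)$. Hence (4) yields $\sum_{\text{kept}}\beta_t^2\preceq\kappa^{-2}$. Now

$$\langle\hat w-w^\star,x\rangle=x^\top\Sigma_2^{-1}\Big(\sum_{\text{kept}}x_t\eta_t+\sum_{\text{kept}}x_t\beta_t-w^\star/d\Big).$$

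By Cauchy–Schwarz, the last two terms contribute $\preceq\kappa^{-1}\|x\|_{\Sigma_2^{-1}}$ in absolute value.

Condition on the earlier data and on all trajectories of batch 2. The batch does not read its labels, so the $\eta_t$ are independent, centered and bounded by $1/\kappa$. The first term is thus sub-Gaussian with scale $\kappa^{-1}\|x\|_{\Sigma_2^{-1}}$. A union bound over the at most $(SA)^{2H}$ feature differences gives the factor $\sqrt H$. A union bound over the $d$ columns of $\Sigma_2^{1/2}$, followed by Cauchy–Schwarz, gives the factor $\sqrt d$.

*Condition (T2).* Fix $(s,a)$ and put $p=P^\star_{sa}$. Let $\hat p$ be the empirical law of the first $m\le2HK$ samples. The case $m=0$ is trivial. In the nested case, $M^\star$ has $e^{O(H\iota)}$ distinct tests, and Bernstein's inequality suffices.

In the static case we chain in the metric $\|\log\ell-\log\ell'\|_\infty$. Put $\epsilon_i=2^{-i}/H$ for $0\le i\le I=\lceil\log_2K\rceil$. Each $\log\ell$ is monotone and $L$-Lipschitz, with values in $[0,\log4L]$. It is determined to accuracy $\epsilon_i$ by $O(\log(4L)/\epsilon_i)$ level crossings on a grid of size $O(L/\epsilon_i)$. So $\mathcal L$ has an $\epsilon_i$-net of log size $\preceq1/\epsilon_i$. Since $H\le1/\epsilon_i$, this bound also absorbs the choice of history.

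Let $f$ be a test, and let $f_i$ be the test for the same history and the nearest net point. The map $\ell\mapsto U_{M^\star,\ell}$ is monotone and positively homogeneous, so $|f_i-f|\le2\epsilon_if$. Bernstein's inequality and union bounds give

$$|(\hat p-p)f_0|\preceq\sqrt{\frac{H\operatorname{Var}_pf_0}m}+\frac{HL}m,\qquad|(\hat p-p)(f_i-f_{i-1})|\preceq\sqrt{\frac{\epsilon_i\,pf^2}m}+\frac Lm.$$

Moreover, $H\operatorname{Var}_pf_0\lesssim\|f\|_p^2$ and $\|f-f_I\|_\infty\lesssim L/m$. Summing over $i$ proves (T2). ∎

From now on we work on this event. Fix a completed phase $j$, and let $N$ and $\mathcal P$ refer to its end. By Lemmas B.1 and D.4, all $\pi\in\Pi_j$ and $P,P'\in\mathcal P$ satisfy

$$D^2(P^\pi,P'^\pi)+P^\pi(S\psi\ge1)+\mathbb E_P^\pi\min\{1,S/N_h\}\preceq\frac{S^2A}n,\qquad\mathbb E_P^\pi\big[\psi\mathbf 1\{S\psi<1\}\big]\preceq\frac{SA}n.\tag{5}$$

**Lemma B.3 (Reward error).** There are functions $b_0,b_1,b_2\ge0$ on trajectories such that, for all $\pi\in\Pi_j$ and $P\in\mathcal P$,

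$$\mathbb E_P^\pi b_0^2\preceq B/n,\qquad\mathbb E_P^\pi b_1^2\preceq C_r^2/n,\qquad\mathbb E_P^\pi b_2=O^*(1/n).$$

For either choice $b=b_0$ or $b=b_1+b_2$, each $M=(P,r)\in\mathcal M_{j+1}$ has a constant $c_M\in[-1,1]$ with $|r-r^\star-c_M|\le b$.

*Proof.* Let $z$ be the final score of batch $i\in\{1,2\}$. Then $\sqrt z$ is a pseudometric on trajectories. By averaging, some $\zeta^\circ$ satisfies $\mathbb E_{P^\star}^{\pi^\star}z(\cdot,\zeta^\circ)\preceq B_i/n$. Put $z^{(i)}=z(\cdot,\zeta^\circ)$. The triangle inequality through an independent trajectory of $\pi^\star$ gives $\mathbb E_{P^\star}^\pi z^{(i)}\preceq B_i/n$ for every $\pi\in\Pi_j$. Lemma D.1 and (5) extend this to all $P\in\mathcal P$.

Take $c_M=(r-r^\star)(\zeta^\circ)$. Both rewards satisfy (R1) and (R2), and $|r-r^\star-c_M|\le2$. We may therefore use

$$b_0=2\gamma\sqrt{z^{(1)}},\qquad b_1=2\gamma\kappa^{-1}\sqrt{(d\wedge H)z^{(2)}/\lambda_2},\qquad b_2=2z^{(2)}.\qquad∎$$

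Phase $j+1$ has $6n$ episodes. If every policy in $\Pi_{j+1}$ has gap at most $an^{-1/2}+a'n^{-3/4}$, then summing over phases gives $\mathrm{Reg}(K)\lesssim1+a\sqrt K+a'K^{1/4}$. It remains to bound these gaps.

### B.2 Nested Regret

*Proof of Theorem 4.1.* A *tilted law* follows a policy $\pi\in\Pi_j$ and draws each next state from $\rho P^\star_{sa}$. Here $\rho$ is an admissible density in the sense of Lemma D.3, and it may depend on the history. Let $Y_h$ be the resulting density of $\xi_h$ relative to the untilted law, and write $\mathbb E=\mathbb E_{P^\star}^\pi$. Then

$$Y_h\le L^{h-1},\qquad\mathbb EY_h^2\le\Lambda_S^{h-1}.\tag{6}$$

**Step 1: reduction to one-step errors.** Fix one choice of $b$ in Lemma B.3. With suprema over $M=(P,r)\in\mathcal M_{j+1}$, define $\Delta(\xi_H)=b(\xi_H)$ and

$$\Delta(\xi_h)=\sup_M\max_{a\in\mathcal A_j(\xi_h)}|Q_M-c_M-Q_{M^\star}|(\xi_h,a),$$

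$$e(\xi_h,a)=\sup_M\big|(\Phi_{P_{s_ha}}-\Phi_{P^\star_{s_ha}})(V_M(\xi_h,a,\cdot))\big|.$$

The optimal actions of $M$ and $M^\star$ both lie in $\mathcal A_j$, so $|V_M-c_M-V_{M^\star}|\le\Delta$. Lemma D.3 gives

$$\Delta(\xi_h)\le\max_{a\in\mathcal A_j(\xi_h),\ \rho}\big\{e(\xi_h,a)+P^\star_{s_ha}\big(\rho\,\Delta(\xi_h,a,\cdot)\big)\big\}.$$

Following any tilted law until step $h$, and these maximizers afterwards, gives another tilted law. Hence, writing $e_h=e(\xi_h,a_h)$,

$$\sup_{\mathbb Q\text{ tilted}}\mathbb E_{\mathbb Q}\Delta(\xi_h)\le\mathcal E:=\sup_{\mathbb Q\text{ tilted}}\mathbb E_{\mathbb Q}\Big[\sum_{i<H}e_i+b\Big].\tag{7}$$

Every $a\in\mathcal A_{j+1}(\xi_h)$ is optimal in some surviving model, so $V_{M^\star}(\xi_h)-Q_{M^\star}(\xi_h,a)\le2\Delta(\xi_h)$. Unrolling $V_{M^\star}-V_{M^\star}^\pi$ with Lemma D.3 now shows that every $\pi\in\Pi_{j+1}$ has gap at most $2H\mathcal E$.

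**Step 2: a first bound.** Lemma D.2 and (T1) give

$$e_h\preceq\Gamma\min\{1,S/N_h\}^{1/2}.\tag{8}$$

Take $b=b_0$. Cauchy–Schwarz, (5) and (6) yield

$$\mathcal E\preceq H\Lambda_S^{(H-2)/2}\Gamma\sqrt{S^2A/n}+\Lambda_S^{(H-1)/2}\sqrt{B/n}.$$

Since $\Lambda_S\preceq\Gamma^2$, this proves (a).

Now take $b=b_1+b_2$. The same calculation gives $\mathcal E=L^HO^*(n^{-1/2})$. The density $\rho=1$ is admissible, so (7) implies

$$\mathbb E\Delta(\xi_h)=L^HO^*(n^{-1/2}).\tag{9}$$

**Step 3: refinement.** Fix $(\xi_h,a)$ and a surviving $M$. Let $p,p^\star,\hat p$ be the corresponding transition rows, and let $N$ be their count. For $y\in[0,1]$, consider the sets of next states $E=\{V_M\le y\}$ and $E^\star=\{V_{M^\star}+c_M\le y\}$. Put $t(y)=p^\star(E\triangle E^\star)$, so that $\int_0^1t\le p^\star\Delta$.

Apply (T2) to whichever of $E$ and its complement has smaller $p$-probability. For some $\epsilon\preceq\sqrt{H/N}$,

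$$|\hat p(E)-p(E)|\le\epsilon\sqrt{p(E)(1-p(E))}+O^*(1/N).$$

The same inequality holds for $(p^\star,E^\star)$. Apply Lemma D.1 to $\mathbf 1_E-\mathbf 1_{E^\star}$, and use $|p^\star(E)-p^\star(E^\star)|\le t$, to obtain

$$|\hat p(E)-p^\star(E)|\le\epsilon\sqrt{p^\star(E)(1-p^\star(E))}+O^*\big(\sqrt{t/N}+1/N\big).$$

Apply the last claim of Lemma D.2 to both displays, and integrate over $y$ using (1). Together with (8), this gives

$$e_h\preceq\Gamma\sqrt{(S\wedge H)/N_h}+O^*\big(\sqrt{p^\star\Delta/N_h}+1/N_h\big).$$

By (5), (6), (9) and Cauchy–Schwarz, the remainder contributes $L^{2H}O^*(n^{-3/4})$ to $\mathcal E$. The event $\{S\psi\ge1\}$ and the function $b_2$ contribute $L^HO^*(1/n)$. The remaining terms satisfy

$$\mathbb E\Big[\mathbf 1\{S\psi<1\}\sum_{h<H}\frac{Y_h}{\sqrt{N_h}}\Big]\preceq\Big(\frac{SA}n\sum_{h<H}\mathbb EY_h^2\Big)^{1/2},\qquad\mathbb E[Y_Hb_1]\preceq C_r\Big(\frac{\mathbb EY_H^2}n\Big)^{1/2}.\tag{10}$$

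Substituting (6) proves (b). ∎

For Remark 4.6, note that a policy can reserve one action at step $h<H$ for a single history. Every reachable history of that length therefore has probability at least $\omega$. Thus $\mathbb EY_h^2\le1/\omega$ for $h<H$, and $\mathbb EY_H^2\le\Lambda_S/\omega$. Use these bounds in (10).

### B.3 Static Regret

Let $M=(P,r)\in\mathcal M_{j+1}$ and $\pi\in\Pi_j$. Lemma D.2 and (5) give

$$|V_{P,r}^\pi-V_{P^\star,r}^\pi|\preceq\Gamma\sqrt{S^2A/n}.\tag{11}$$

For each $P'\in\mathcal P$, Lemmas D.3 and B.3 give

$$|V_{P',r}^\pi-c_M-V_{P',r^\star}^\pi|\preceq\begin{cases}\sqrt{\Lambda B/n},&b=b_0,\\ C_r\sqrt{\Lambda/n}+O^*(1/n),&b=b_1+b_2.\end{cases}\tag{12}$$

For concave $G$, we improve (11) in the one direction that is needed.

**Lemma B.4.** Let $G$ be concave. Let $M=(P,r)$ and $M'=(P',r')$ belong to $\mathcal M_{j+1}$, with one of them equal to $M^\star$. For $\pi=\pi_M$,

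$$V_{P,r}^\pi-V_{P',r}^\pi\preceq\Gamma\sqrt{SAH/n}+O^*(n^{-3/4}).$$

*Proof.* Write $\mathbb E=\mathbb E_P^\pi$, $\mathbb E'=\mathbb E_{P'}^\pi$ and $\varepsilon=n^{-1/2}$. By Lemma B.3, and by (11) and (12) applied to $\pi_{M'}$, there is $c\in[-1,1]$ with

$$\mathbb E'|r-r'-c|=O^*(\varepsilon),\qquad\max_{\tilde\pi}V_{M'}^{\tilde\pi}+c\le V_M^\pi+O^*(\varepsilon).\tag{13}$$

**Step 1: a tangent loss.** Take $g$ to be the right derivative of $G$, and the left derivative at $1$. Let $F$ be the distribution function of $r$ under $P^\pi$. Define

$$\ell(y)=2+\int_y^1g(F(x))\,dx,\qquad y\in[-1,2].$$

Since $g(1)\le1$, both $\ell$ and $\ell_c=\ell(\cdot+c)$ restrict to members of $\mathcal L$. By concavity and (1), every $Y$ with values in $[-1,2]$ satisfies

$$V_M^\pi-\Phi(Y)\le\int g(F)(F_Y-F)\,dx=\mathrm E\,\ell(Y)-\mathbb E\ell(r).\tag{14}$$

We also have $g(u)\sqrt u\le\Gamma$. For $u\le1/2$ this follows from the definition of $\Gamma$, and otherwise from $g(u)\le g(1/2)\le\Gamma$. Minkowski's inequality gives

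$$(\mathbb E\ell(r)^2)^{1/2}\le2+\int_0^1g(F)\sqrt F\,dx\lesssim\Gamma.\tag{15}$$

**Step 2: comparison with the tests.** Put

$$W(\xi_h)=\mathbb E[\ell(r)\mid\xi_h],\quad W'(\xi_h)=\mathbb E'[\ell_c(r')\mid\xi_h],\quad U=U_{M,\ell},\quad U'=U_{M',\ell_c}.$$

We claim that $Z=|W-U|+|W-U'|$ satisfies

$$\mathbb E'Z(\xi_h)=O^*(\varepsilon)\quad\text{for every }h.\tag{16}$$

Apply (14) to the reward of an arbitrary policy in $M$. Since $\pi$ is optimal, we get $U(s_1)=W(s_1)$. Under $P^\pi$, the process $W$ is a martingale and $U\le W$ is a submartingale. Hence $U=W$ almost surely under $P^\pi$, and (5) gives $\mathbb E'|W-U|(\xi_h)=O^*(\varepsilon)$.

Next, replace $P$ by $P'$ one step at a time. Using (T1), (5) and (13),

$$\mathbb E'|W-W'|(\xi_h)\le O^*\Big(\sum_{i<H}\mathbb E'N_i^{-1/2}\Big)+L\,\mathbb E'|r-r'-c|=O^*(\varepsilon).$$

Finally, apply (14) to $r'+c$ under an arbitrary policy in $M'$. By (13), $U'(s_1)\ge W(s_1)-O^*(\varepsilon)$. The martingale argument under $P'^\pi$ then gives

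$$\mathbb E'|W'-U'|(\xi_h)\le W'(s_1)-U'(s_1)=O^*(\varepsilon).$$

These three estimates prove (16).

**Step 3: summation.** At step $h$, let $p,p',\hat p$ be the transition rows at $(s_h,a_h)$. Regard $W,U,U',Z$ as functions of the next state. By (14) and telescoping,

$$V_{P,r}^\pi-V_{P',r}^\pi\le\mathbb E'\ell(r)-\mathbb E\ell(r)=\mathbb E'\sum_{h<H}(p'-p)W.$$

Decompose

$$(p'-p)W=(p'-\hat p)U'+(\hat p-p)U+(p'-\hat p)(W-U')+(\hat p-p)(W-U).$$

Use (T2) on the first two terms and Lemma D.1 on the last two. The three rows are within squared Hellinger distance $O^*(1/N_h)$, so Lemma D.1 also gives

$$pZ\le2p'Z+O^*(1/N_h),\qquad\|W\|_{p'}^2\le2\|W\|_p^2+O^*(1/N_h).$$

Moreover, $\|U-W\|_p^2=O^*(pZ)$ and $\|U'-W\|_{p'}^2=O^*(p'Z)$. Therefore

$$|(p'-p)W|\preceq\|W\|_p/\sqrt{N_h}+O^*\big(\sqrt{p'Z/N_h}+1/N_h\big).$$

By (5), (16) and Cauchy–Schwarz, the remainders have total expectation $O^*(n^{-3/4})$.

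For the main term, the law of total variance and Jensen's inequality give $\mathbb E\sum_h\|W\|_p^2\le2H\,\mathbb E\ell(r)^2$. By (5) and (15),

$$\mathbb E'\sum_h\|W\|_p^2\lesssim H\Gamma^2+O^*(\varepsilon).$$

On $\{S\psi<1\}$, Cauchy–Schwarz and (5) bound the expected main term by $\Gamma\sqrt{SAH/n}+O^*(n^{-3/4})$, up to logarithms. The complementary event contributes $O^*(1/n)$. ∎

*Proof of Theorem 4.2.* For $M=(P,r)\in\mathcal M_{j+1}$, the gap of $\pi_M$ is at most

$$\big(V_{M^\star}^{\pi^\star}+c_M-V_M^{\pi^\star}\big)+\big(V_M^{\pi_M}-c_M-V_{M^\star}^{\pi_M}\big).$$

Both policies lie in $\Pi_j$. Thus (11), (12) and $\Lambda\preceq\Gamma^2$ prove (a) and (b).

For concave $G$, pass through the model $(P,r^\star)$ in the first bracket and through $(P^\star,r)$ in the second. Lemma B.4 bounds the two changes of kernel, and (12) bounds the two changes of reward. This proves (b) with $\sqrt{SAH}$ in place of $S\sqrt A$. The smaller of these two quantities is $C_P$. ∎

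## C Lower Bound of the Regret

Each construction below proves one term of Theorems 4.3 and 4.4. The larger term is at least half their sum.

### C.1 Hard-to-learn Case 1: Unknown Rewards

**Dynamics and weights.** The states $\mathbf s=(s_2,\dots,s_H)$ are drawn independently from a law $p$, regardless of the actions. We define a second law $q$ on these sequences. Put $\rho=q(\mathbf s)/p(\mathbf s)$, with $\rho=0$ on null sequences, and $\chi=\mathbb E\rho^2$.

- *Static.* Let $p$ be uniform. Assign the sequences, in lexicographic order, to the cells of the grid of mesh $\eta=S^{-(H-1)}$ on $[0,1]$. Let $q(\mathbf s)$ be the increment of $G$ on the assigned cell. Refining this grid by a partition into $S$ intervals affects at most $S$ cells, each contributing at most $L^2\eta$. Hence $\chi\ge\Lambda_S-SL^2\eta\ge\Lambda_S/2$.
- *Nested.* Take a partition that nearly attains $\Lambda_{\lfloor S/2\rfloor}$. By continuity, split each interval into two pieces with the same value of (increment)$^2$/length. Let $p_i$ and $q_i$ be the lengths and increments of the pieces, and let $q$ be the product law. We can ensure that $\chi\ge\frac12\Lambda_{\lfloor S/2\rfloor}^{H-1}$.

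**Contexts.** Put $h_0=\lfloor(H-1)/2\rfloor$, $m=\min\{d-1,H-1-h_0\}$ and $J=\lfloor(d-1)/m\rfloor$. Condition (2) gives $2^{h_0}\ge2S^2d^2L^2$. We divide the length-$h_0$ prefixes of $\mathbf s$ into $J$ classes, called contexts, so that

$$\chi_j:=\mathbb E\big[\rho^2\mathbf 1\{\text{context }j\}\big]\ge\chi/(2J).$$

In the static case, each prefix contributes at most $L^2S^{-h_0}\le\chi/(2J)$, so greedy grouping works. In the nested case, the $2^{h_0}$ patterns of left and right pieces contribute equally, so we divide them as evenly as possible.

**Rewards.** The last $m$ actions are taken after the context is known. Let each encode one sign, giving $v\in\{\pm1\}^m$. Let $r_0(\mathbf s)\in[1/4,3/4]$ increase lexicographically in steps of $\frac12S^{-(H-1)}$. For unknown $\theta\in\{\pm1\}^{J\times m}$, the reward in context $j$ is

$$r=r_0(\mathbf s)+\epsilon_j\,\rho(\mathbf s)\langle\theta_j,v\rangle,\qquad\epsilon_j=\frac1{30\kappa\sqrt{\chi_jK}}.$$

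This uses $1+Jm\le d$ features. For large $K$, the perturbation is smaller than half a step of $r_0$. Under every policy, the rewards are then ordered lexicographically, and the nested continuation values are ordered by the next state. For both objectives,

$$V^\pi=\mathbb E^\pi[\rho\,r].\tag{17}$$

**Testing.** We use Assouad's method. Flipping $\theta_{j,i}$ changes the label probability by at most $4\kappa\epsilon_j$ times the sum of $\rho\mathbf 1\{\text{context }j\}$ over the two trajectories. On $[1/4,3/4]$, the Bernoulli divergence is at most $16/3$ times the squared difference of the means. The laws of the whole interaction therefore have KL divergence at most $342K\kappa^2\epsilon_j^2\chi_j<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Consider the average, over the $2K$ played policies, of

$$\chi_j^{-1}\,\mathbb E^\pi\big[\rho^2\mathbf 1\{\text{context }j,\ v_i=1\}\big].$$

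This statistic lies in $[0,1]$. For uniform $\theta$, its expected distance from $\mathbf 1\{\theta_{j,i}=1\}$ is thus at least $1/4$. By (17), the regret is the sum of these distances with weights $4K\epsilon_j\chi_j$. Hence

$$\mathbb E\,\mathrm{Reg}(K)\ge Km\sum_j\epsilon_j\chi_j\gtrsim\kappa^{-1}m\sqrt{J\chi K}\gtrsim C_r\sqrt{\chi K}.$$

**Polynomial threshold.** Suppose the objective is static and $G$ is concave. In the definitions of $r_0,q,\rho$ and the contexts, use only the first $h_1=\lceil\log_S(2SdL^2)\rceil\le h_0$ states of $\mathbf s$. The bounds on $\chi$ and $\chi_j$ still hold.

Within each grid cell, $g$ is nonincreasing and the quantile function is nondecreasing. Chebyshev's integral inequality turns (17) into $V^\pi\le\mathbb E^\pi[\rho r]$. Equality holds for the policy that plays $v=\theta_j$, because its reward is constant on each cell. The regret bound is therefore unchanged. The steps of $r_0$ now have inverse-polynomial size, so a polynomial $K$ suffices.

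**The example in Remark 4.6.** Take nested CVaR with $\alpha=1/2$, the logistic link, $S=256$, $A=d=2$ and uniform $p$. Then $J=m=1$ and $\chi=2^{H-1}$. Use the features $r_0$ and $2+\rho v/\max\rho$, which changes the reward above only by a small constant.

Every state has probability $1/256$ at each step after the first, all feature values lie in $[1/4,3]$, and $\|w^\star\|_2\le2$. The construction works for some $K=2^{O(H)}$. The bound displayed in [1, Theorem 4.1], with $\delta=1/K$, would give expected regret $\mathrm{poly}(H)\sqrt K$. For large $H$, this contradicts the lower bound $\Omega(2^{H/2}\sqrt K)$.

### C.2 Hard-to-learn Case 2: Unknown Transitions

This instance resembles a bandit with groups of experts [16]. Here each observation is only one next state, and we use a code to hide the good group.

**Lemma C.1.** For even $m\ge2$, there are nonempty sets $\mathcal C,\mathcal C'\subset\{\pm1\}^m$ with the following properties.

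1. $\langle v,\theta\rangle\le0.8m$ for all $v\in\mathcal C$ and $\theta\in\mathcal C'$.
2. Let $\epsilon\le1/2$. Draw $\theta$ uniformly from one of the sets, and then draw $n$ independent signals $(i,y)\in[m]\times\{\pm1\}$ with probabilities $(1+\epsilon y\theta_i)/(2m)$. The two resulting laws of the signals have total variation distance at most $10\epsilon\sqrt{2n/m}$.

*Proof.* Identify the cube with $\mathbb F_2^m$. A Hamming ball of radius $m/10$ has at most $2^{0.47m}$ points. A fixed nonzero vector is orthogonal to $m/2$ random vectors with probability $2^{-m/2}$. So some subspace $\mathcal C$ of dimension at most $m/2$ has no nonzero dual vector of weight at most $m/10$.

The balls of radius $m/10$ around $\mathcal C$ do not cover the cube. Let $\mathcal C'$ be the coset of an uncovered point. This proves the first property. The dual condition shows that, on either set, any collection of at most $m/10$ coordinates is uniformly distributed.

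Condition on the signal indices, whose law does not depend on $\theta$. Suppose index $i$ occurs $n_i$ times. By Pinsker's inequality, the laws of its signs under $\theta_i=\pm1$ have total variation distance $\tau_i\le\epsilon\sqrt{2n_i}$. Write these laws as $(1-\tau_i)R_i+\tau_iR_i^\pm$.

The data then depend on $\theta$ only through its coordinates in a random set $I$. This set is independent of $\theta$, and $\mathbb E|I|\le\epsilon\sqrt{2mn}$. The two laws agree when $|I|\le m/10$, so Markov's inequality finishes the proof. ∎

**Parameters.** Let $p=1$ in the static case. In the nested case, choose $p$ with $G(p)^2/p=\Lambda_\circ$. Choose a point $u\in(0,1)$ where $G$ is differentiable and $g(u)\sqrt\nu\ge\Gamma/4$, with $\nu=\min\{u,1-u\}$. Put $m=2\lfloor(S\wedge H)/16\rfloor$.

**Dynamics.** At the initial state, the agent can wait or enter a chain of $m$ states. Every action advances along the chain, and the actions taken there select some $v\in\mathcal C$ through a fixed surjection. The chain leads to a complete binary tree with more than $S/8$ and at most $S/4$ leaves. In the tree, actions choose the child. Each of these moves, including waiting, succeeds with probability $p$. Otherwise the agent *escapes* to a state $\top$.

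An *arm* is a leaf–action pair, so there are $N_{\rm arm}\ge\max\{64,SA/8\}$ arms. Pulling arm $k$ leads to

- the signal state $(i,y)$, with probability $\nu(1+\epsilon y\theta_{k,i})/(2m)$;
- a state $\bot$, with probability $u-\nu/2$;
- the state $\top$, with the remaining probability.

These states are absorbing. The construction uses at most $3m+S/2+2\le S$ states. By (2), every leaf can be reached in exactly $H-2$ moves.

**Rewards.** A trajectory has reward $1$ if it escapes during the first $H-2$ moves. It also has reward $1$ if it pulls an arm at step $H-1$ and ends in $\top$ or in a state $(i,v_i)$. All other trajectories have reward $0$. We use this reward as a feature and reveal it to the learner, so labels carry no further information.

Call a policy *timely* if it pulls an arm at step $H-1$ whenever it has not escaped. By (1), a timely policy with arm $k$ and vector $v$ has value

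$$1-G(p)^{H-2}\,G\Big(u-\frac{\nu\epsilon\langle v,\theta_k\rangle}{2m}\Big).$$

Every other policy has value at most $1-G(p)^{H-2}$.

Suppose one arm has $\theta_k\in\mathcal C$ and all the others have their vectors in $\mathcal C'$. Measure gaps in units of $G(p)^{H-2}$. For small $\epsilon$, every play other than a timely play of that arm has gap at least

$$G(u-0.4\nu\epsilon)-G(u-0.5\nu\epsilon)\ge g(u)\nu\epsilon/20.\tag{18}$$

**Counting signals.** Set

$$T=2K,\qquad\lambda=p^{H-2}\nu,\qquad n=\lceil8\lambda T/N_{\rm arm}\rceil,\qquad\epsilon=\tfrac1{40}\sqrt{m/(2n)}.$$

We let the learner choose its $T$ plays sequentially, which can only help it. A timely play yields a signal with probability $\lambda$. If $p=1$, every play yields one with probability at most $\lambda$.

If $p<1$, force the learner to be timely after $\lfloor\lambda T\rfloor$ untimely plays. An untimely play has gap at least $1-G(u)>0$, whereas a timely play has gap at most $L\epsilon$. For large $K$, this modification therefore at most doubles the regret. In both cases, the expected number of signals is at most $2\lambda T$.

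**Testing.** Draw the signals of each arm in advance. Under the null prior, all $\theta_k$ are independent and uniform on $\mathcal C'$. By Markov's inequality, some arm $k$ yields more than $n$ signals with null probability at most $1/4$. This event depends on that arm's signals only through the first $n$.

Now draw $\theta_k$ from $\mathcal C$ instead. By Lemma C.1, the event has probability at most $1/2$. On the other hand, $T/2$ timely plays of arm $k$ would yield a binomial number of signals with mean $\lambda T/2$. When $\lambda T$ exceeds a universal constant, this number is larger than $n$ with probability at least $3/4$.

Thus, with probability at least $1/4$, fewer than $T/2$ plays are timely plays of arm $k$. By (18),

$$\mathbb E\,\mathrm{Reg}(K)\gtrsim K\,G(p)^{H-2}g(u)\nu\epsilon\gtrsim\Gamma\Big(\frac{G(p)^2}p\Big)^{(H-2)/2}C_P\sqrt K.$$

If $G$ is concave, (18) holds for all $\epsilon\le1/2$. Also $\nu\ge(\Gamma/4L)^2\gtrsim L^{-2}$. A polynomial $K$ therefore suffices in the static concave case. This completes the proofs of Theorems 4.3 and 4.4. ∎

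## D AUXILIARY LEMMAS

**Lemma D.1.** If $|f|\le b$, then $|(q-p)f|\le2D(p,q)\sqrt{pf^2}+bD^2(p,q)$. If $0\le f\le b$, then $qf\le2pf+2bD^2(p,q)$.

*Proof.* For the first claim, use $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ and Cauchy–Schwarz. For the second, use $q\le2p+2(\sqrt q-\sqrt p)^2$. ∎

**Lemma D.2 (Changing the law).** We have $|G(u)-G(v)|\le2\Gamma D(\mathrm{Ber}(u),\mathrm{Ber}(v))$. Consequently, $|\Phi_p(f)-\Phi_q(f)|\le2\Gamma D(p,q)$ for $0\le f\le1$. If $|v-u|\le\epsilon\sqrt{u(1-u)}+\eta$, then $|G(v)-G(u)|\le2\Gamma\epsilon+L\eta$.

*Proof.* The map $\theta\mapsto G(\sin^2\theta)$ is $\Gamma$-Lipschitz on $[0,\pi/2]$. Bernoulli laws with means $\sin^2\theta$ and $\sin^2\theta'$ have Hellinger distance $2\sin(|\theta-\theta'|/2)\ge|\theta-\theta'|/2$. This proves the first claim. The second follows from (1) and data processing.

For the last claim, move from $u$ toward $v$ by at most $\epsilon\sqrt{u(1-u)}$. Squared Hellinger distance is at most the chi-square divergence, so this changes $G$ by at most $2\Gamma\epsilon$. The remaining distance is at most $\eta$. ∎

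**Lemma D.3 (Changing the function).** Let $p$ be a law on $k$ points. Call $\rho$ *admissible* if $0\le\rho\le L$, $p\rho=1$ and $p\rho^2\le\Lambda_k$. For any $f,f'$, there is an admissible $\rho$ with $\Phi_p(f)-\Phi_p(f')=p(\rho(f-f'))$.

*Proof.* Sort the points by the value of $f$, and let $u_i$ be the cumulative probabilities. Then $\Phi_p(f)=p(\rho f)$, where $\rho_i=(G(u_i)-G(u_{i-1}))/p_i$ and $\rho_i=0$ on null points. This density is admissible and depends only on the order.

The segment from $f'$ to $f$ splits into finitely many pieces, each with a fixed sorting order. Average the corresponding densities along the segment. The average is admissible by convexity. ∎

**Lemma D.4 (Trajectory laws).** If $P$ and $Q$ satisfy (T1) with the same data, then

$$D^2(P^\pi,Q^\pi)\preceq\mathbb E_P^\pi\min\{1,S\psi\}.$$

*Proof.* We use [17, Lemma D.2]: for two laws of a finite sequence, the squared Hellinger distance is at most $7$ times the expected sum, under the first law, of the squared Hellinger distances between their conditional kernels.

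Let $\bar Q$ use $Q$ at step $h$ if $\sum_{i\le h}S/N_i\le1$, and use $P$ otherwise. The cited lemma and (T1) give $D^2(P^\pi,\bar Q^\pi)\preceq\mathbb E_P^\pi\min\{1,S\psi\}$. The laws $\bar Q^\pi$ and $Q^\pi$ agree on $\{S\psi\le1\}$. By Lemma D.1,

$$D^2(\bar Q^\pi,Q^\pi)\le2\bar Q^\pi(S\psi>1)\le4P^\pi(S\psi>1)+4D^2(P^\pi,\bar Q^\pi).$$

The triangle inequality finishes the proof. ∎

**Lemma D.5 (Standard concentration bounds).** Each of the following holds with probability at least $1-\delta'$.

(a) *Freedman's inequality.* For adapted $X_1,\dots,X_n\in[0,1]$, each of $\sum_tX_t$ and $\sum_t\mathbb E_{t-1}X_t$ is at most twice the other plus $C\log(2/\delta')$.

(b) *Least squares [18, Theorem 5].* Let $\mathcal F$ be a class of $[0,1]$-valued functions with a sup-norm $1/n$-cover of size $\mathcal N$. Suppose that $x_t$ is predictable and that $o_t\in[0,1]$ has conditional mean $f^\star(x_t)$, with $f^\star\in\mathcal F$. Then the least-squares fit $\hat f$ satisfies

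$$\sum_{t\le n}\big(\hat f(x_t)-f^\star(x_t)\big)^2\le C\log(2n\mathcal N/\delta').$$
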